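# On the Source of Randomness: Exact Bounded-Time Sampling on Parametric Curves from Semialgebraic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler for the arc-length distribution of a polynomial curve normally starts from uniform random numbers. What if its random points come from a circle, or from an ellipse? We answer this question for every source with a semialgebraic density, in any dimension, and for algebraic machines with bounded running time and arbitrary real constants. If the differential form of the source has at most simple poles, then no polynomial curve, not even a segment, can be sampled exactly, and samplers of any fixed cost have total variation error bounded away from zero. Otherwise, every polynomial curve is sampled exactly by a semialgebraic function of two points of the source. For one-dimensional sources, two is optimal. Thus two random points on a non-circular ellipse yield an exactly uniform random number, while no fixed number of random points on a circle does.

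## 1 Introduction

Let $\gamma:I=[-1,1]\to\mathbb R^n$ be a non-constant polynomial curve of degree $d$ and length $L$. Sampling it by arc-length means sampling a parameter from the law $\nu_\gamma$ with density $\|\gamma'\|_2/L$. Chalkis, Katsamaki and Tonelli-Cueto [5] show that a Blum–Shub–Smale (BSS) machine supplied with uniform random numbers does this, with total variation error $2^{-\ell}$, in
$$\mathcal O\big(\ell^3(1+\log d\,\mathtt C(\gamma))^3d^3\,\mathtt C(\gamma)^3\big)$$
operations, where $\mathtt C(\gamma)$ is a condition number. We determine how far this result can be pushed in two directions at once: reducing the error to zero at bounded cost, and replacing the uniform numbers by another source.

### 1.1 Sources of randomness: Why change them?

In [5], a sampler is viewed as a reduction between sources of randomness. It is then natural to ask whether the reduction can be reversed, or run from one curve to another.

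The usual way to turn a continuous random variable into a uniform one is to apply its distribution function. For arc-length, this function is an abelian integral, which an algebraic machine usually cannot evaluate. It is transcendental for the circle, the ellipse and the parabola alike. Nevertheless, the last two turn out to be as good as a uniform source, and the circle is strictly weaker.

### 1.2 Exact sampling: State of the art

The transcendence of arc-length prevents exact inversion, but it does not prevent exact sampling. The acceptance-complement method of Kronmal and Peterson [16] is exact and has no loops. Devroye [9] has recently applied it to all log-concave densities with a known mode. Greaves [12] has found loop-free generators for the beta and gamma families, in the framework of [8]. When the source is uniform and $L$ is available as a real constant, an exact sampler for $\nu_\gamma$ is a direct application of the acceptance-complement method, and we do not claim this case as new.

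All these methods assume a uniform source. They use it to toss a coin whose bias has just been computed. For other sources, we must first decide whether such a coin can be tossed at all. We know of no earlier characterization of the sources that allow it.

### 1.3 Contributions

A *source* is a probability measure on $\mathbb R^m$, $m\ge1$, with a semialgebraic density $f$. This covers the uniform law on any bounded semialgebraic set of positive dimension. The form $f\,dx_1\wedge\dots\wedge dx_m$ is piecewise algebraic. We call the source *logarithmic* if all its pieces have at most simple poles, where complex poles and poles at infinity count too.

Our samplers are finite computation trees. They may use real constants and may extract real roots of polynomials. Precise definitions are in §2.

**Theorem 1.1.** *Let $\mu$ be a source on $\mathbb R^m$ and $\gamma$ a non-constant polynomial curve of degree $d$.*

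*(a) If $\mu$ is logarithmic, then for every $T$ there is $\varepsilon=\varepsilon(\mu,\gamma,T)>0$ such that every sampler of cost at most $T$ has total variation error at least $\varepsilon$ with respect to $\nu_\gamma$. In particular, no semialgebraic function of finitely many independent samples of $\mu$ has law $\nu_\gamma$.*

*(b) If $\mu$ is not logarithmic, then a semialgebraic function of two independent samples of $\mu$ has law exactly $\nu_\gamma$. The same holds with any source on $\mathbb R$ in place of $\nu_\gamma$.*

*(c) Suppose that $\mu$ is not logarithmic, that it has bounded density and bounded support, and that $\gamma'$ does not vanish on $I$. Then $\nu_\gamma$ is produced exactly from three samples with $\mathcal O_\mu(d+\log(1+\log\mathtt C(\gamma)))$ arithmetic operations and comparisons.*

*(d) If $m=1$, there is a parabolic arc whose arc-length law is not the law of any semialgebraic function of one sample of $\mu$.*

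The samplers in (b) and (c) contain finitely many real constants that depend on $\mu$ and $\gamma$. Some, such as $L$, may be transcendental, and we do not charge for obtaining them. The lower bound (a) allows arbitrary constants, so it survives any preprocessing. It shows that the cost must tend to infinity as the error tends to zero, but it gives no rate.

### 1.4 Related problems and methods

Conversions between discrete sources go back to von Neumann [18]; see also [11, 17]. There, the number of steps is allowed to be unbounded.

Our lower bound continues a probability analytically and examines its growth. This is the tradition of Newton's lemma on the areas of ovals (see [23]) and of Nilsson's work on algebraic integrals [19]. Integrals of logarithmic forms over semialgebraic chains are studied in [14]. That simple poles produce only logarithmic growth is a familiar principle, and we prove the version that we need.

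Our upper bound combines the acceptance-complement idea with Poincaré's roulette argument [21] and the classical residue proof of Abel's addition theorem (see [13]). The new step is to turn Abel's theorem into a coin with adjustable bias whose randomness can be reused.

### Notation

Random variables are written $\mathfrak x,\mathfrak u,\dots$. A *Nash* function is analytic and semialgebraic. We write $\{x\}$ for the coordinatewise fractional part, and $S_t=\{x:(x,t)\in S\}$ for the slices of a set. As in [5], if $\gamma_i=\sum_j\gamma_{i,j}t^j$, then
$$\mathtt C(\gamma)=\frac{\sum_{i,j}j|\gamma_{i,j}|}{\min_I\|\gamma'\|_2}.$$
We use the basic theory of semialgebraic sets as presented in [3].

### Organization of the paper

Section 2 defines sources, samplers and poles. Section 3 proves the lower bound. Section 4 constructs the coin, and §5 builds the samplers and shows that one sample is not enough. Examples are in §6 and open questions in §7.

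## 2 What makes a source good?

### 2.1 Sources and samplers

We call a source *bounded* if its density and its support are bounded.

Let $M\subset\mathbb R^n$ be a bounded semialgebraic set of dimension $m\geq1$. Up to a null set, $M$ splits into finitely many semialgebraic pieces, each of which projects injectively onto a coordinate $m$-plane with Jacobian at least $\binom nm^{-1/2}$. Translating the images apart identifies the uniform law on $M$ with a bounded source. The identification is piecewise affine and has a semialgebraic inverse, so we use it without comment.

**Definition 2.1.** A *sampler* over $\mu$ is a finite computation tree with the following instructions:

- draw a new independent sample of $\mu$;
- load a real constant, perform an arithmetic operation, or branch on a sign;
- extract the $j$th real root of a polynomial whose $e+1$ coefficients have been computed, where $1\le j\le e$.

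The last instruction costs $e$ and the others cost $1$. Undefined operations return $0$. The *cost* of the sampler is the largest cost of a path. The sampler is *arithmetic* if it extracts no roots.

A BSS program [2] with bounded running time unfolds into such a tree, and the output of its preprocessing becomes a list of constants. The output of a sampler is a semialgebraic function of finitely many samples. Conversely, by cylindrical decomposition, every such function is computed by a sampler. By quantifier elimination, an arithmetic sampler can test membership in a fixed semialgebraic set at constant cost.

### 2.2 The poles of a source

A *patch* of $\mu$ is a non-empty connected open semialgebraic set $V$ on which the density $f$ is positive and Nash. Finitely many disjoint patches carry all the mass. A patch determines a function field and a rational form,
$$K=\mathbb R(x_1,\dots,x_m,f|_V),\qquad \omega=f\,dx_1\wedge\dots\wedge dx_m .$$
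A *model* of the patch is a smooth projective variety over $\mathbb R$ with function field $K$.

**Definition 2.2.** The source is *logarithmic* if, on every model of every patch, $\omega$ has a pole of order at most one along every prime divisor. It is *holomorphic* if no poles occur at all.

For $m=1$, this is a condition on the poles of $f\,dx$ on the compact Riemann surface of each branch of $f$. For instance, $\|\gamma'(t)\|_2\,dt$ has a pole of order $d+1$ above $t=\infty$. Hence $\nu_\gamma$ is never logarithmic.

### 2.3 Moving the poles away from the mass

The next lemma is a standard use of resolution of singularities in the theory of periods; compare [1].

**Lemma 2.3.** *Every patch $V$ has a model $X$ and an open semialgebraic set $W\subset X(\mathbb R)$ with the following properties.*

1. *The polar locus of $\omega$ has simple normal crossings and is disjoint from $\overline W$.*
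2. *The form $\omega$ does not vanish on $W$.*
3. *The coordinates $x$ map $W$ diffeomorphically onto a subset of $V$ of full measure.*

*Proof.* Let $\Pi(x,w)$ be the irreducible polynomial vanishing on the graph of $f|_V$. Choose a nonzero polynomial $\theta(x)$ that vanishes on $\partial V$ and is divisible by the discriminant, the leading coefficient and the constant coefficient of $\Pi$ with respect to $w$. Then $H=\{\Pi=0,\ \theta\ne0\}$ is smooth, $x$ gives local coordinates on it, and $\omega$ has no zeros or poles on it. By Hironaka's theorem [15], $H$ is the complement of a simple normal crossings divisor in a smooth projective variety $X$ over $\mathbb R$.

Let $W$ be the graph of $f$ over $V\cap\{\theta\ne0\}$. It is open and closed in $H(\mathbb R)$. At a point of $\overline W$, choose real local coordinates in which $X\setminus H$ is a union of coordinate hyperplanes. Locally, $W$ contains an open orthant, and the coefficient of $\omega$ is a unit times a monomial with integer exponents. Since $\int_W|\omega|\le1$, none of these exponents is negative. ∎

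**Corollary 2.4.** *For every source $\mu$ there is a semialgebraic map $\beta:\mathbb R^m\to\mathbb R^m$ such that $\beta_*\mu$ is a bounded source.*

*Proof.* Cover each compact set $\overline W$ by finitely many Nash charts that are relatively compact in larger charts free of poles. Make them disjoint and translate their images apart. ∎

## 3 A lower bound for logarithmic sources

**Theorem 3.1.** *Let $\mu$ be a logarithmic source, let $S\subset\mathbb R^{mk}\times\mathbb R$ be semialgebraic, and put $G(t)=\mu^{\otimes k}(S_t)$. Suppose that $G$ is a primitive of a Nash function $\varphi$ on an open interval $J$. Then $\varphi\,dt$ has at most simple poles on the compact Riemann surface of $\varphi$. If $\mu$ is holomorphic, then $\varphi\,dt$ has no poles.*

Apply Lemma 2.3 to finitely many disjoint patches carrying all the mass. Take the disjoint union of the models, and then its $k$th power. We obtain:

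- a complex projective manifold $X$, possibly disconnected, of dimension $q=mk$;
- a rational $q$-form $\Omega$ with simple poles along a normal crossings divisor $D$, where $D=\emptyset$ if $\mu$ is holomorphic;
- an open semialgebraic set $W$ of real points, on which $\Omega$ does not vanish, whose closure lies in $Y=X\setminus D$.

The measure $\mu^{\otimes k}$ is identified with $|\Omega|$ on $W$, and we regard $S_t$ as a subset of $W$.

### 3.1 Semialgebraic chains

Let $\Delta$ be a compact polyhedron of dimension at most $q$, and let $\mathbf c$ be a simplicial $q$-chain on it. Let $P$ be a semialgebraic set. A continuous semialgebraic map $h:\Delta\times P\to Y$ defines a *family of chains* $\sigma_t=(h_t)_*\mathbf c$, $t\in P$.

We use two published results.

**Stokes' formula** [20, Theorem 3.1 and §4]. The pullback of a smooth form by a continuous semialgebraic map from a compact polyhedron is defined almost everywhere on each simplex. It is integrable on the simplices of the corresponding dimension, and Stokes' formula holds.

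**The semialgebraic isotopy lemma** [7]. Let a Nash manifold carry a finite semialgebraic Whitney stratification. A proper Nash map from it to $\mathbb R^p$ that is a submersion on every stratum has a semialgebraic trivialization preserving the strata.

We also note that a holomorphic $j$-form integrates to zero over a semialgebraic chain lying in a complex algebraic set of dimension less than $j$. Indeed, it vanishes on every stratum of a decomposition of that set into complex manifolds.

### 3.2 Growth of the integrals

Cover $X$ by finitely many semialgebraic polydiscs $B=\{|z_j|<1\}$. We choose them so that the holomorphic semialgebraic coordinates $z_j$ extend beyond $\overline B$, and so that there
$$D=\{z_1\cdots z_r=0\},\qquad \Omega=\frac{a(z)}{z_1\cdots z_r}\,dz_1\wedge\dots\wedge dz_q$$
with $a$ bounded. Expand $dz_1\wedge\dots\wedge dz_q$ into the $2^q$ terms $du=du_1\wedge\dots\wedge du_q$, where $u_j\in\{\operatorname{Re}z_j,\operatorname{Im}z_j\}$.

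For a family of chains, the finite fibres of $u\circ h_t$ on $h_t^{-1}(B)$ have at most $\kappa$ points, with $\kappa$ independent of $t$, because they form a semialgebraic family. The infinite fibres lie over a set of dimension less than $q$. The area formula therefore gives, for every Borel function $w\ge0$,
$$\int_{h_t^{-1}(B)}\big|h_t^*(w(u)\,du)\big|\ \le\ \kappa\int_{u(B\cap h_t(\Delta))}w .\tag{3.1}$$

**Lemma 3.2.** *For a family of chains over $(0,1)$, we have $\int_{\sigma_\tau}\Omega=\mathcal O(\log^q(1/\tau))$ as $\tau\to0$. If $D=\emptyset$, the integral is bounded.*

*Proof.* Fix $B$. Let $\delta(\tau)$ be the minimum of $1/2$ and of the values of $|z_1|,\dots,|z_r|$ on $\overline B\cap h_\tau(\Delta)$. It is positive by compactness, and it is semialgebraic in $\tau$. Hence $\delta(\tau)\ge\tau^M$ for some $M$ and all small $\tau$.

On the part of the chain in $B$ we have $|z_j|\ge\max(|u_j|,\delta(\tau))$ for $j\le r$. By (3.1), each term of the expansion contributes at most a constant times
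$$\left(\int_{-1}^1\frac{dv}{\max(|v|,\delta(\tau))}\right)^r=\left(2+2\log\frac1{\delta(\tau)}\right)^r .$$
Finally, $r\le q$, and $r=0$ if $D=\emptyset$. ∎

### 3.3 Analytic continuation

Let $Z\subset Y\times\mathbb C$ be a closed algebraic subset of complex dimension at most $q$. A family over $P\subset\mathbb C$ has *boundary in $Z$* if $h_t$ maps the support of $\partial\mathbf c$ into $Z_t$ for every $t$.

**Lemma 3.3.** *If a family over an open set has boundary in $Z$, then $\Gamma(t)=\int_{\sigma_t}\Omega$ is holomorphic.*

*Proof.* The form $\Omega$ is closed. By Stokes' formula, $\Gamma(t')-\Gamma(t)$ is, up to sign, the integral of $\Omega$ over the image of $\partial\mathbf c\times[t,t']$. These images form a family of $q$-chains indexed by $t'$. As $t'\to t$, they lie in arbitrarily small neighbourhoods of a compact semialgebraic subset of $Y$ of real dimension less than $q$. The image of that subset under each $u$ is a compact null set. So (3.1) with $w=1$ shows that $\Gamma$ is continuous.

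Let $\Theta$ be a closed triangle in the parameter set, and put $\tilde h(p,t)=(h_t(p),t)$. Stokes' formula for the closed form $\Omega\wedge dt$ on $\tilde h_*(\mathbf c\times\Theta)$ gives
$$\int_{\partial\Theta}\Gamma(t)\,dt=\pm\int_{\tilde h_*(\partial\mathbf c\times\Theta)}\Omega\wedge dt .$$
The last chain lies in $Z$, and the form is holomorphic of degree $q+1$. So the integral vanishes, and Morera's theorem applies. ∎

**Lemma 3.4.** *There is a finite set $\Sigma\subset\mathbb C$ with the following property. Let $U\subset\mathbb C\setminus\Sigma$ be an open rectangle, possibly unbounded, and let $t_0\in U$. Every chain $\sigma$ with boundary in $Z_{t_0}$ extends to a family $(\sigma_t)_{t\in U}$ with boundary in $Z$ and $\sigma_{t_0}=\sigma$. Moreover, if $(\sigma'_t)$ is any family over a segment $[t_0,t_1]\subset U$ with boundary in $Z$ and $\sigma'_{t_0}=\sigma$, then*
$$\int_{\sigma'_{t_1}}\Omega=\int_{\sigma_{t_1}}\Omega .$$

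*Proof.* Take an algebraic Whitney stratification of $X\times\mathbb C$ compatible with $D\times\mathbb C$ and $Z$. Outside a finite set $\Sigma$, the projection to $\mathbb C$ is a submersion on every stratum. In particular, $\dim_{\mathbb C} Z_t<q$ for $t\notin\Sigma$.

The projection is proper and $U$ is Nash diffeomorphic to $\mathbb R^2$. The isotopy lemma gives homeomorphisms $H_t$ of $Y$ with $H_{t_0}=\mathrm{id}$ and $H_t(Z_{t_0})=Z_t$. They and their inverses are jointly continuous and semialgebraic. Put $\sigma_t=H_t\sigma$.

For the last claim, $t\mapsto H_{t_1}H_t^{-1}\sigma'_t$ is a semialgebraic homotopy from $\sigma_{t_1}$ to $\sigma'_{t_1}$. During the homotopy the boundary stays in $Z_{t_1}$, where $\Omega$ integrates to zero. Stokes' formula gives the equality. ∎

*Proof of Theorem 3.1.* We first write $G$ as an integral over a family of chains. By Hardt's triviality theorem [3, §9.3], after shrinking $J$ there is a semialgebraic isotopy $(h_t)_{t\in J}$ of $\overline W$ such that, for some $t_0\in J$,
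$$h_{t_0}=\mathrm{id},\qquad h_t(W)=W,\qquad h_t(S_{t_0})=S_t .$$
Triangulate $\overline W$ compatibly with $S_{t_0}$. Let $\mathbf c$ be the sum of the $q$-simplices whose interiors lie in $S_{t_0}$, oriented by $\Omega$. An isotopy of $W$ preserves its orientation, so $G(t)=\int_{(h_t)_*\mathbf c}\Omega$.

Consider the points $(h_t(p),t)$ with $t\in J$ and $p$ in the support of $\partial\mathbf c$. They form a semialgebraic set of real points of dimension at most $q$. Its Zariski closure $Z$ in $Y\times\mathbb C$ thus has complex dimension at most $q$, and our family has boundary in $Z$. Take $\Sigma$ from Lemma 3.4, and add to it the finite singular points of the algebraic function $\varphi$.

Suppose that $\varphi\,dt$ has a pole of order $n_0\ge1$ at a point $Q$ above $t_*\in\mathbb C\cup\{\infty\}$. The Riemann surface of $\varphi$ is connected. So there is a polygonal path in $\mathbb C\setminus\Sigma$, starting in $J$, whose lift tends to $Q$. We can take its last edge to be $t(\tau)=t_*+v\tau$, or $t(\tau)=v/\tau$ if $t_*=\infty$, with $\tau\downarrow0$.

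Put each edge in a thin open rectangle avoiding $\Sigma$, and carry the chain from rectangle to rectangle by Lemma 3.4. By Lemma 3.3, the integrals are holomorphic. By the last claim of Lemma 3.4, the first one agrees with $G$ on an interval, and consecutive ones agree near each vertex. Hence they continue $G$ analytically along the path, and their derivative is the continuation of $\varphi$.

On the last edge, Lemma 3.2 bounds this continuation by $\mathcal O(\log^q(1/\tau))$. On the other hand, a local parameter at $Q$ has modulus of order $\tau^{1/e}$ for some $e\ge1$. If $n_0\ge2$, a primitive of $\varphi\,dt$ has modulus of order $\tau^{-(n_0-1)/e}$, which is a contradiction. If $n_0=1$, the primitive is unbounded, which contradicts Lemma 3.2 when $D=\emptyset$. ∎

### 3.4 Does a small error help?

At a fixed cost, tuning the constants cannot make the error arbitrarily small. The next statement contains Theorem 1.1(a).

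**Theorem 3.5.** *Let $\nu$ be a source on $\mathbb R$. Suppose that $\mu$ is logarithmic and $\nu$ is not, or that $\mu$ is holomorphic and $\nu$ is not. Then, for every $T$, the output laws of the samplers over $\mu$ of cost at most $T$ are bounded away from $\nu$ in total variation.*

*Proof.* Suppose not. Up to the values of the constants, there are finitely many trees of cost at most $T$. So there are a semialgebraic function $F(x,\lambda)$, with $x\in\mathbb R^{mk}$, and vectors of constants $\lambda_j$ such that the law of $F(\mathfrak x,\lambda_j)$ tends to $\nu$ for $\mathfrak x\sim\mu^{\otimes k}$.

Write the condition $F(x,\lambda)\le t$ as a Boolean combination of sign conditions on polynomials $p_i(x,t,\lambda)$. Pass to a subsequence such that, for each $i$, one of two things happens. Either $p_i(\cdot,\cdot,\lambda_j)$ is zero for all $j$, and we put $p_i^*=0$. Or positive multiples of these polynomials converge to a nonzero polynomial $p_i^*$. Let $S$ be defined by the same Boolean combination of the $p_i^*$.

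For all but finitely many $t$, no nonzero $p_i^*$ vanishes identically in $x$. For such $t$, the indicator function of $\{F(x,\lambda_j)\le t\}$ converges almost everywhere to that of $S_t$. Therefore $\mu^{\otimes k}(S_t)=\nu((-\infty,t])$. This contradicts Theorem 3.1 on an interval inside a patch of $\nu$ that has a forbidden pole. ∎

## 4 Coins from Abel's theorem

Consider the parabola $(x,x^2/2)$ and put $x=(u-u^{-1})/2$ with $u>0$. The arc between the parameters $u$ and $2u$ has length
$$\tfrac38u^2+\tfrac3{32}u^{-2}+\tfrac12\log2 .$$
The transcendental term does not depend on $u$. Testing whether a random point of a bounded piece of the parabola lies on this arc is therefore a coin whose bias we can control algebraically. Every multiple pole gives a similar identity.

### 4.1 An addition formula

**Proposition 4.1.** *Let $\mu$ be a source that is not logarithmic. Some open subset of $\mathbb R^m$ has Nash coordinates $(x,y)\in\mathbb R\times\mathbb R^{m-1}$ in which $\mu$ has a positive Nash density $p$ with the following property. There are distinct reals $\xi_1,\dots,\xi_r$ and Nash functions $a_i(y,z,s)$, defined near a point $(y_0,z_0,0)$, such that $a_i(y,z,0)=z+\xi_i$ and*
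$$\sum_{i=1}^r\int_{z+\xi_i}^{a_i(y,z,s)}p(x,y)\,dx=s .\tag{4.1}$$

*Proof.* **Step 1: coordinates.** Let $v$ be the valuation of $K$ given by a prime divisor along which $\omega$ has a pole of order $n_0\ge2$. Choose $x\in K$ with $v(x)=1$. Choose $y_1,\dots,y_{m-1}$ in the valuation ring whose residues form a transcendence basis of the residue field over $\mathbb R$. In characteristic zero, $dx,dy_1,\dots,dy_{m-1}$ form a basis of the differentials of this local ring. Thus $\omega=p\,dx\wedge dy$ with $v(p)=-n_0$.

On a small open subset of the patch, $(x,y)$ are Nash coordinates ranging over a box $J\times V$, and $p$ is Nash and nonzero. Changing the sign of $x$ if necessary, $p$ is the density of $\mu$ there.

Put $F=\mathbb R(y)$. The completion of $K$ at $v$ is a field of Laurent series in $x$ over a finite extension of $F$. So the irreducible polynomial $\Pi\in F[x,w]$ with $\Pi(x,p)=0$ has a root of order $-n_0$ in $\overline F((x))$. The absolutely irreducible factors of $\Pi$ are conjugate over $F$. Hence each of them has such a root.

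**Step 2: a curve over the field of parameters.** Let $J_0$ be an open interval with compact closure in $J$. Let $E$ be the fraction field of the ring of Nash functions of $(y,z)\in V\times J_0$. Inside the meromorphic functions on $J\times V\times J_0$, form $\mathcal F=E(x,p)$. This is a function field of one variable over $E$.

The irreducible equation of $(x,p)$ over $E$ is a product of absolutely irreducible factors of $\Pi$. By Step 1, it has a root of order $-n_0$ in $\overline E((x))$. This root defines a place $Q$ of $\mathcal F$, with uniformizer $x$, at which the differential $\alpha=p\,dx$ has a pole of order $n_0$. Let $D_\alpha$ be the full divisor of poles of $\alpha$.

Choose distinct $\xi_1,\dots,\xi_r$ with $J_0+\xi_i\subset J$. Taylor expansion in $x-z-\xi_i$ embeds $\mathcal F$ in $E((x-z-\xi_i))$. This defines a place $P_i$ of degree one at which $\alpha$ is regular. In particular, $E$ is the full field of constants. Take $r$ so large that the degree of
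$$A=P_1+\dots+P_r-D_\alpha$$
exceeds twice the genus of $\mathcal F$.

**Step 3: residues.** We use the Riemann–Roch theorem and the residue theorem over the field $E$; see [6]. The first gives $\dim_E\mathcal L(A+Q)/\mathcal L(A)=\deg Q$.

For $\psi\in\mathcal L(A+Q)$, the differential $\psi\alpha$ has at most a simple pole at $Q$. Its residue, an element of the residue field of $Q$, vanishes exactly when $\psi\in\mathcal L(A)$. Hence every residue occurs, and we choose $\psi$ with residue $-1/\deg Q$. The trace of this residue to $E$ is $-1$.

For every $j\ge1$, the differential $\psi^j\alpha$ is regular outside $Q,P_1,\dots,P_r$. For $j\ge2$ it is also regular at $Q$, because its order there is at least
$$j(n_0-1)-n_0\ \ge\ n_0-2\ \ge\ 0 .$$
This is where the pole must be multiple. The residue theorem now gives
$$\sum_{i=1}^r\operatorname{Res}_{P_i}(\psi^j\alpha)=\begin{cases}1,&j=1,\\0,&j\ge2.\end{cases}\tag{4.2}$$

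**Step 4: inversion.** The function $\psi_i=(x-z-\xi_i)\psi$ is regular at $P_i$. So it is a quotient of Nash functions whose denominator does not vanish identically on the hyperplane $x=z+\xi_i$. Choose $(y_0,z_0)$ such that each $\psi_i$ is Nash near $(z_0+\xi_i,y_0,z_0)$.

By the implicit function theorem, the equation
$$x=z+\xi_i+s\,\psi_i(x,y,z)$$
has a Nash solution $x=a_i(y,z,s)$ near $(y_0,z_0,0)$. The Lagrange–Bürmann formula gives
$$\int_{z+\xi_i}^{a_i(y,z,s)}p(x,y)\,dx=\sum_{j\ge1}\frac{s^j}{j}\operatorname{Res}_{P_i}(\psi^j\alpha).$$
Summing over $i$ and using (4.2) proves (4.1). ∎

### 4.2 A reusable coin

The extra parameter $z$ lets us control the position of the sample as well as the probability of success.

**Proposition 4.2.** *Let $\mu$ be a source that is not logarithmic. There are $c,\varepsilon_0>0$, a bounded semialgebraic probability density $\rho$ on $[0,1]^m$, and semialgebraic families of sets $A_s\subset\mathbb R^m$ and maps $R_s:A_s\to[0,1]^m$, for $|s|\le\varepsilon_0$, such that*
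$$(R_s)_*(\mu|_{A_s})\ \text{ has density }\ c\rho+s\ \text{ on }[0,1]^m .$$
*In particular, $\mu(A_s)=c+s$.*

*Proof.* Take a small compact box $\Lambda=V_0\times[z_0,z_0+\delta]$ containing $(y_0,z_0)$, with $\delta<|\xi_i-\xi_j|$ for all $i\ne j$. Put
$$b_i^s(y,z)=a_i\Big(y,z,\frac{s(z-z_0)}{\operatorname{vol}\Lambda}\Big).$$
As $s\to0$, the function $b_i^s$ tends to $z+\xi_i$ in $C^1(\Lambda)$. So, for small $|s|$, we have $\partial_zb_i^s>0$, and the maps $(y,z)\mapsto(b_i^s(y,z),y)$ are embeddings of $\Lambda$ with disjoint images. Let $A_s$ be the union of these images, and let $R_s:A_s\to\Lambda$ invert each embedding.

The image of $\mu|_{A_s}$ under $R_s$ has density
$$\sum_ip(b_i^s,y)\,\partial_zb_i^s=\sum_ip(z+\xi_i,y)+\frac{s}{\operatorname{vol}\Lambda}.$$
The equality follows by substituting $s(z-z_0)/\operatorname{vol}\Lambda$ for $s$ in (4.1) and differentiating with respect to $z$. Rescale $\Lambda$ to the unit cube and put $c=\mu(A_0)$. ∎

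## 5 From a coin to a curve

The bias of our coin varies only in a small range. We therefore make both the source and the target nearly uniform, so that only a small correction remains.

### 5.1 Flattening the source and the target

The first lemma is Poincaré's roulette argument [21].

**Lemma 5.1.** *Let $\mathfrak x$ have a bounded semialgebraic density $f$ with bounded support. For a positive integer $N$, the variable $\{N\mathfrak x\}$ has the semialgebraic density*
$$f_N(u)=N^{-m}\sum_{j\in\mathbb Z^m}f\Big(\frac{u+j}N\Big),$$
*and $f_N\to1$ uniformly on $[0,1)^m$ as $N\to\infty$.*

*Proof.* The formula is a change of variables, and the sum has finitely many nonzero terms. It is a Riemann sum for $f$ on the grid of mesh $1/N$. The function $f$ is Riemann integrable, since it is bounded and continuous almost everywhere. ∎

For fixed $N$, the map $x\mapsto\{Nx\}$ has finitely many affine pieces on a bounded set. So it needs no floor instruction.

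**Lemma 5.2.** *Let $\nu$ be a source on $\mathbb R$ and let $\eta>0$. There are a semialgebraic probability density $g$ on $[0,1]$ with $|g-1|\le\eta$ and a semialgebraic map $\Psi:[0,1]\to\mathbb R$ that sends the law with density $g$ to $\nu$.*

*If $\nu=\nu_\gamma$ and $\mathtt C(\gamma)<\infty$, they can be chosen so that $\Psi(u)$ and $g(u)^2$ are computed with $\mathcal O_\eta(d+\log(1+\log\mathtt C(\gamma)))$ arithmetic operations and comparisons.*

*Proof.* Let $\varphi$ be the density of $\nu$. Use Puiseux expansions at the ends of finitely many disjoint patches, and continuity in between. Up to a finite set, this divides $\{\varphi>0\}$ into finitely many intervals on each of which
$$\varphi\le\tilde\varphi\le(1+\eta)\varphi,\qquad \tilde\varphi(t)=a|t-t_*|^b,\quad b\in\mathbb Q .$$
We take $b=0$ away from the ends, and integrability excludes $b=-1$ at the ends. Put $\tilde\varphi=0$ elsewhere, and let $M=\int\tilde\varphi\in[1,1+\eta]$.

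The distribution function of $\tilde\varphi/M$ is semialgebraic. Let $\Psi$ be its quantile function and put $g=(M\varphi/\tilde\varphi)\circ\Psi$. Then $(1+\eta)^{-1}\le g\le1+\eta$, and $\Psi$ sends $g$ to $\varphi$. At the finitely many points where these expressions are undefined, we set $g=1$ and choose $\Psi$ arbitrarily.

For $\nu_\gamma$, the density has at most $2d$ intervals of monotonicity, and $\max\varphi/\min\varphi\le\mathtt C(\gamma)$. So $\tilde\varphi$ can be taken to be a step function with $\mathcal O_\eta(d(1+\log\mathtt C(\gamma)))$ steps. Then $\Psi$ is piecewise affine and is evaluated by binary search. On each step, $g(u)^2$ is a constant times $\|\gamma'(\Psi(u))\|_2^2$, which Horner's rule evaluates in $\mathcal O(d)$ operations. ∎

### 5.2 The two-point sampler

Let $\mu$ be a source that is not logarithmic, and let $\nu$ be a source on $\mathbb R$. We fix the following data off-line.

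- Take $c,\varepsilon_0,\rho,A_s,R_s$ from Proposition 4.2, and put $\eta=\min(1/2,\varepsilon_0/4)$.
- Take $\beta$ from Corollary 2.4, and let $f$ now denote the density of $\beta_*\mu$.
- Choose $N$ with $|f_N-1|\le\eta$ and $|\rho_N-1|\le\eta$, by Lemma 5.1.
- Take $g$ and $\Psi$ from Lemma 5.2.

Only $g$ and $\Psi$ depend on the target.

> **Algorithm TwoPointSampler**
>
> **Input:** independent samples $\mathfrak x_1,\mathfrak x_2$ of $\mu$
>
> **Output:** a sample of $\nu$
>
> 1. $\mathfrak u\leftarrow\{N\beta(\mathfrak x_1)\}$
> 2. $\mathfrak s\leftarrow1-c-\big(g(\mathfrak u)-c\rho_N(\mathfrak u)\big)/f_N(\mathfrak u)$
> 3. **if** $\mathfrak x_2\in A_{\mathfrak s}$ **then** $\mathfrak v\leftarrow\{NR_{\mathfrak s}(\mathfrak x_2)\}$ **else** $\mathfrak v\leftarrow\mathfrak u$
> 4. Output $\Psi(\mathfrak v)$

*Proof of Theorem 1.1(b).* Write $\mathfrak s=s(\mathfrak u)$. Line 2 says that
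$$s\,f_N=(1-c)(f_N-1)+c(\rho_N-1)-(g-1).\tag{5.1}$$
Since $0<c\le1$, we get $|s|\le2\eta/(1-\eta)\le\varepsilon_0$, so line 3 is well defined. Integrating (5.1) over the cube gives $\mathbb E\,\mathfrak s=0$. Here and in line 4, $g$ and $\Psi$ are applied to the first coordinate.

Given $\mathfrak u$, the second branch of line 3 is taken with probability $1-c-\mathfrak s$. Its contribution to the density of $\mathfrak v$ is
$$(1-c-s)f_N=g-c\rho_N .$$
By Proposition 4.2, the first branch contributes $c\rho_N+\mathfrak s$ given $\mathfrak u$, because $u\mapsto\{Nu\}$ preserves Lebesgue measure on the cube. Averaging over $\mathfrak u$ leaves $c\rho_N$.

The two contributions add up to $g$. So $\Psi(\mathfrak v)$ has law $\nu$, and every step is semialgebraic. ∎

### 5.3 And without root extraction?

The maps $R_s$ are algebraic but need not be rational. A third sample makes them unnecessary.

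*Proof of Theorem 1.1(c).* Since $\mu$ is bounded, take $\beta=\mathrm{id}$. Replace line 2 by $\mathfrak s\leftarrow1-g(\mathfrak u)/f_N(\mathfrak u)$. In the first branch of line 3, use $\mathfrak v\leftarrow\{N\mathfrak x_3\}$ for a third sample $\mathfrak x_3$.

As before, $|\mathfrak s|\le\varepsilon_0$ and $\mathbb E\,\mathfrak s=0$. The first branch has probability $c$ and contributes $cf_N$ to the density of $\mathfrak v$. The second contributes $(1-c-s)f_N=g-cf_N$. So the output is exact.

The test $\mathfrak x_2\in A_{\mathfrak s}$ is a semialgebraic condition on $(\mathfrak x_2,\mathfrak u,g(\mathfrak u)^2)$ that depends only on $\mu$. This test and the fractional parts cost $\mathcal O_\mu(1)$. Lemma 5.2 bounds the remaining cost. ∎

### 5.4 Is one point enough?

*Proof of Theorem 1.1(d).* For $b>0$, let $\gamma_b(t)=(bt,b^2t^2/2)$, with length $L(b)$ and normalized speed $\varphi_b$. Since $\sqrt{1+x^2}=\pm(x+\frac1{2x}+\cdots)$ at infinity, the residues of $\varphi_b\,dt$ there are $\pm1/(2L(b))$.

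Fix finitely many disjoint patches carrying $\mu$. Suppose that a semialgebraic function $F$ sends $\mu$ to $\nu_{\gamma_b}$. Over some interval, the preimages of $t$ in these patches are given by finitely many Nash functions $x_i(t)$ with nonzero derivatives. If $\omega_i$ is the form of the patch containing $x_i(t)$, then
$$\varphi_b\,dt=\sum_i\pm\,x_i^*\omega_i .$$
This identity extends to a compact Riemann surface on which all the algebraic functions involved are single-valued. Pullback multiplies a residue by a positive integer. So $1/(2L(b))$ lies in the $\mathbb Q$-span of the residues of the forms of the patches.

This span is countable and independent of $b$, while $L(b)$ is strictly increasing. Hence $F$ can exist for only countably many $b$. ∎

## 6 Examples

Call a source *universal* if every source on $\mathbb R$ is the exact output law of a sampler over it. By Theorem 1.1, a source is universal if and only if it is not logarithmic.

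In dimension one, the criterion is a computation with Puiseux series. On each complex branch, write
$$\omega=(a\tau^\lambda+\cdots)\,\frac{d\tau}\tau,\qquad a\ne0,\quad\lambda\in\mathbb Q .$$
The sign of $\lambda$ is unchanged by ramified substitutions. The source is universal exactly when some $\lambda$ is negative, and holomorphic exactly when all are positive. For arc-length, $\omega^2$ is a constant multiple of $ds^2=\sum_i dx_i^2$; see [22] for the geometry of this differential. Branches at finite points have $\lambda>0$, so only the points at infinity matter.

### 6.1 Ellipses and circles

Consider a branch $x=v\tau^{-e}+\cdots$ with $e>0$ and $\sum_i v_i^2\ne0$. Then $\lambda=-e$. This applies to every polynomial curve, where $v$ is real. So the reduction of [5] can be reversed exactly: two uniform points on any non-constant polynomial curve give a uniform number.

It also applies to an ellipse with semiaxes $a\ne b$, where $v=(a,ib)$. Two uniform points on such an ellipse, however small its eccentricity, give an exactly uniform point on any bounded semialgebraic curve.

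On the unit circle, $ds=dz/(iz)$. So the circle is logarithmic and not holomorphic. The differential of a non-constant algebraic function always has a multiple pole, and Theorem 3.1 gives the following.

**Corollary 6.1.** *The distribution function of a real semialgebraic function of finitely many independent uniform points on a circle is not a non-constant algebraic function on any interval.*

For example, Pearson observed that the radial density of a planar random walk with five unit steps appears to be linear on $[0,1]$. Fettis [10] proved that it is not; see [4, §5]. Corollary 6.1 excludes a nonzero polynomial density on any interval, for any number of steps of any fixed lengths.

### 6.2 Lemniscates

Let $P$ be a complex polynomial of degree $d$ with at least two distinct roots, and consider the curve $|P(z)|=1$. Its complexification lies in $P(z)\overline P(w)=1$, and $ds^2=dz\,dw$.

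By symmetry, it suffices to examine a branch with $z=\tau^{-e}$. There, $w$ tends to a root $w_0$ of $\overline P$ of some multiplicity $j<d$, and $w-w_0$ has order $ed/j$. Hence $2\lambda=ed/j-e>0$, and the source is holomorphic. By Theorem 3.5, these curves, which include the lemniscate of Bernoulli, cannot even produce a uniform point on a circle at bounded cost.

### 6.3 Other sources

For the beta law with rational parameters $a,b>0$, the exponents $\lambda$ at $0,1,\infty$ are $a$, $b$ and $1-a-b$. So this law is universal exactly when $a+b>1$.

For Student's law with a rational number $k>0$ of degrees of freedom, the exponents are $(1-k)/2$ at $\pm i\sqrt k$ and $k$ at infinity. So it is universal exactly when $k>1$.

The sphere $S^m$ is universal for $m\ge2$, because one coordinate is an affine image of a beta variable with $a=b=m/2$. The flat torus $(S^1)^m$ is never universal, because a point on it is just $m$ points on a circle.

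## 7 Conclusions

For semialgebraic sources, and with real constants allowed, exact arc-length sampling at bounded cost is decided by the order of the poles of the source. One multiple pole makes every polynomial curve reachable from two samples. Without one, no polynomial curve is reachable from any fixed number of samples.

Three questions remain open. Our lower bound uses compactness, so it does not say how fast the cost of error $2^{-\ell}$ grows over the circle. We have not classified the reductions among logarithmic sources; for instance, we do not know whether the circle produces the lemniscate. Finally, we do not know whether the three samples in Theorem 1.1(c) can be reduced to two.

## References

[1] P. Belkale and P. Brosnan. Periods and Igusa local zeta functions. *Int. Math. Res. Not.*, 2003.

[2] L. Blum, F. Cucker, M. Shub and S. Smale. *Complexity and Real Computation*. Springer, 1998.

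[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] J. M. Borwein, A. Straub, J. Wan and W. Zudilin. Densities of short uniform random walks. *Canad. J. Math.* 64, 2012. arXiv:1103.2995.

[5] A. Chalkis, C. Katsamaki and J. Tonelli-Cueto. On the error of random sampling: uniformly distributed random points on parametric curves. arXiv:2203.02832, 2022.

[6] C. Chevalley. *Introduction to the Theory of Algebraic Functions of One Variable*. AMS, 1951.

[7] M. Coste and M. Shiota. Thom's first isotopy lemma: a semialgebraic version, with uniform bound. In *Real Analytic and Algebraic Geometry (Trento, 1992)*, de Gruyter, 1995.

[8] L. Devroye. Random variate generation in one line of code. *Proc. Winter Simulation Conference*, 265–272, 1996.

[9] L. Devroye. The acceptance-complement method revisited. arXiv:2607.21275, 2026.

[10] H. E. Fettis. On a conjecture of Karl Pearson. *Rider Anniversary Volume*, 1963.

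[11] P. Flajolet, M. Pelletier and M. Soria. On Buffon machines and numbers. arXiv:0906.5560.

[12] D. Greaves. Extended one-liners for the Beta, Gamma, and Dirichlet distributions with shape parameters below one, arXiv:2604.11199; and Extended one-liners for the Gamma, Poisson, and Binomial distributions, arXiv:2609.11539, 2026.

[13] P. Griffiths. Variations on a theorem of Abel. *Invent. Math.* 35, 1976.

[14] M. Hanamura, K. Kimura and T. Terasoma. Integrals of logarithmic forms on semi-algebraic sets and a generalized Cauchy formula, Part I. arXiv:1509.06950.

[15] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964.

[16] R. A. Kronmal and A. V. Peterson. A variant of the acceptance-rejection method for computer generation of random variables. *J. Amer. Statist. Assoc.* 76, 446–451, 1981.

[17] E. Mossel and Y. Peres. New coins from old: computing with unknown bias. arXiv:math/0304143.

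[18] J. von Neumann. Various techniques used in connection with random digits. *NBS Appl. Math. Ser.* 12, 36–38, 1951.

[19] N. Nilsson. Some growth and ramification properties of certain integrals on algebraic manifolds. *Ark. Mat.* 5, 1965.

[20] T. Ohmoto and M. Shiota. $C^1$-triangulations of semialgebraic sets. *J. Topol.* 10, 2017. arXiv:1505.03970.

[21] H. Poincaré. *Calcul des probabilités*. Gauthier-Villars, second edition, 1912.

[22] B. Shapiro and G. Tahar. Plane rectifiable curves: old and new. arXiv:2605.09626, 2026.

[23] V. A. Vassiliev. There are no algebraically integrable ovals in even-dimensional spaces. arXiv:1407.7221.
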